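# The Exact Range of Wasserstein Performance Improvement Bounds for Configurable Markov Decision Processes with Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The known Wasserstein bounds for Lipschitz Configurable Markov Decision Processes (Conf-MDPs) require $\gamma L_p(1+L_\pi)<1$, a condition that is blind to additive noise. In this paper, we determine exactly how far the choice of the noise law relaxes it. To every law $\nu$ we associate an index $\theta_\nu\in[0,1]$, computed from the tangent bundle of $\nu$ and independent of the noise amplitude. For transition noise $\nu$, exploration noise $\lambda$, and bounded Lipschitz drifts, we prove that the bound on the $\gamma$-discounted stationary distributions holds with a finite uniform constant if and only if
$$\gamma\,\theta_\nu L_p\,(1+\theta_\lambda L_\pi)<1 .$$
Then, we show that the same condition is necessary and sufficient for the coupled performance improvement bound. The index vanishes exactly when the noise has a density, but singular noise helps too. For instance, noise uniform on a sphere of $\mathbb R^3$, however small, exactly doubles the admissible $L_p$.

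## 1 Introduction

In a *Configurable Markov Decision Process* (Conf-MDP, Metelli et al., 2018), an agent selects a policy $\pi$ while a configurator selects the transition model $p$, called the *configuration*. Safe learning in this framework rests on two kinds of estimates. The first controls how much the visited states change when the pair $(\pi,p)$ is replaced. The second turns this control into a lower bound on the gain in performance.

Metelli (2024) obtained both in Wasserstein distance for an $L_p$-Lipschitz configuration and an $L_\pi$-Lipschitz policy. These bounds are linear in the distance between the two pairs, averaged over the states that the current pair visits. As is customary for Lipschitz MDPs (Rachelson and Lagoudakis, 2010; Pirotta et al., 2015), they assume
$$\gamma L_p(1+L_\pi)<1. \tag{1}$$
When the discount factor $\gamma$ is close to one, this nearly requires the dynamics to contract.

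A configurator could try to escape (1) by choosing the noise of the environment. Condition (1) gives no credit for such a choice: if the next state is $f(s,a)+\xi$, then $L_p$ is the Lipschitz constant of $f$, whatever the law of $\xi$. Two extreme cases are understood. Without noise, (1) cannot be dropped, while convolution with a sufficiently regular density makes every bounded function Lipschitz (see Maran et al., 2023, for both). Many natural laws lie in between, such as noise of fixed magnitude, intermittent noise, and noise on one random coordinate.

In this paper, we ask: *given the noise laws, for which Lipschitz constants do the bounds hold?* We answer for all laws and in every dimension, with no density or moment assumption. Each Lipschitz constant in (1) has to be multiplied by an index of the corresponding noise, and no further relaxation is possible.

More precisely, Section 3 introduces the index and computes it. Section 4 bounds the distance between $\gamma$-discounted stationary distributions under the relaxed condition, in coupled and decoupled form. It then states our main result, Theorem 4.3, which shows that the condition is necessary and identifies the optimal constant for drifts of small range. A comparison with the literature closes that section. Section 5 derives the performance improvement bounds and proves that the coupled one has the same threshold.

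## 2 Preliminaries

This section fixes the analytic tools (Section 2.1) and the notation for Conf-MDPs (Section 2.2).

### 2.1 Mathematical Background

**Lipschitz Continuity.** We use the Euclidean distance on $\mathbb R^d$ and the sum of the distances on products. The Lipschitz semi-norm is $\|h\|_L$, and $h$ is $L$-LC if $\|h\|_L\le L$. We write $\operatorname{osc}(h)=\sup h-\inf h$. The bounded Lipschitz functions form a Banach space $\mathrm{BL}$ with norm $\|h\|_\infty+\|h\|_L$. A *null sequence* is a sequence $h_j\in C_c^\infty(\mathbb R^d)$ with $\|h_j\|_L\le1$ and $\|h_j\|_\infty\to0$.

**Wasserstein Distance.** For probability measures on $\mathbb R^d$, we write $\mu g=\int g\,d\mu$ and
$$\mathcal W(\mu,\mu')=\sup\{|\mu g-\mu' g| : g\in\mathrm{BL},\ \|g\|_L\le1\},\qquad N_\nu h(x)=\int h(x+y)\,\nu(dy).$$
For a unit vector $e$, the function $\ell_\rho(x)=\rho\tanh(\langle e,x\rangle/\rho)$ is bounded and 1-LC, and $\partial_eN_\nu\ell_\rho\to1$ locally uniformly as $\rho\to\infty$. In particular, the distance between $\nu$ and its translate by $u$ equals $|u|$.

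**Tangent Bundle of a Measure.** Bouchitté et al. (2005) associate with every finite measure $\nu$ on $\mathbb R^d$ a measurable field of linear subspaces $T_\nu(x)$. We use three known facts. Here $\sigma\in L^1(\nu;\mathbb R^d)$, and $\nu^s$ is the part of $\nu$ that is singular with respect to the Lebesgue measure.

- **(T1)** If $\sigma(x)\in T_\nu(x)$ for $\nu$-a.e. $x$, then $\int\langle\sigma,\nabla h_j\rangle\,d\nu\to0$ for every null sequence (Bouchitté et al., 2005; see Arroyo-Rabasa et al., 2026, Equations (1.1)–(1.2) and Definition 2.4).
- **(T2)** For every $\sigma$, some null sequence satisfies $\int\langle\sigma,\nabla h_j\rangle\,d\nu\to\int\operatorname{dist}(\sigma,T_\nu)\,d\nu$ (Bouchitté et al., 2010, Lemma 4.1).
- **(T3)** $T_\nu$ is the decomposability bundle of Alberti and Marchese (2016); see Arroyo-Rabasa et al. (2026, Proposition 5.1). On a Borel set where $\nu$ has a density with respect to the volume of a $C^1$ submanifold, of any dimension from $0$ to $d$, it is a.e. the usual tangent space. Moreover, $T_\nu(x)\ne\mathbb R^d$ for $\nu^s$-a.e. $x$ (De Philippis and Rindler, 2016).

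These facts serve only to evaluate the index. The theorems of Sections 4 and 5 do not depend on them.

### 2.2 Configurable Markov Decision Processes

We consider a Conf-MDP with state space $\mathcal S=\mathbb R^d$, action space $\mathcal A=\mathbb R^{d_A}$, bounded reward $r(s,a,s')$, discount factor $\gamma\in(0,1)$, and initial distribution $\mu_0$. A policy $\pi(da|s)$ and a configuration $p(ds'|s,a)$ act on functions by integrating out $a$ and $s'$, respectively. The state-state kernel is $p_\pi v=\pi pv$.

**Value Functions.** The state value function is $V_{\pi,p}=\sum_{t\ge0}\gamma^tp_\pi^t(\pi pr)$. We set $U_{\pi,p}(s,a,s')=r(s,a,s')+\gamma V_{\pi,p}(s')$, so that $V_{\pi,p}=\pi pU_{\pi,p}$. The expected return is $J_{\pi,p}=\mu_0V_{\pi,p}$.

**$\gamma$-discounted Stationary Distributions.** Let $\mu_{\pi,p}=(1-\gamma)\sum_{t\ge0}\gamma^t\mu_0p_\pi^t$. Every pair satisfies $\mu_{\pi,p}(v-\gamma p_\pi v)=(1-\gamma)\mu_0v$ for bounded measurable $v$. Applying this to two pairs gives
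$$\mu_{\pi',p'}\,g-\mu_{\pi,p}\,g=\gamma\,\mu_{\pi,p}\,(p'_{\pi'}-p_\pi)v\qquad\text{whenever } g=v-\gamma p'_{\pi'}v. \tag{2}$$
We measure the change from $(\pi,p)$ to $(\pi',p')$ by the averaged distances of Metelli (2024):
$$D=\int\mu_{\pi,p}(ds)\,\mathcal W\big(p'_{\pi'}(\cdot|s),p_\pi(\cdot|s)\big),\qquad D_\pi=\int\mu_{\pi,p}(ds)\,\mathcal W\big(\pi'(\cdot|s),\pi(\cdot|s)\big),$$
$$D_p=\int\mu_{\pi,p}(ds)\,\pi(da|s)\,\mathcal W\big(p'(\cdot|s,a),p(\cdot|s,a)\big).$$
When $\pi'=\pi$, we have $D\le D_p$.

## 3 Lipschitz Conf-MDPs with Additive Noise

In this section, we define the class of pairs under study and the index that governs it. Throughout, $\nu$ and $\lambda$ are arbitrary probability measures on $\mathcal S$ and $\mathcal A$, and $L_p>0$, $L_\pi\ge0$, $R>0$.

**Definition 3.1 (Additive Noise Class).** A pair $(\pi,p)$ belongs to $\mathcal K_R$ if actions and next states are generated by
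$$a=m(s)+\zeta,\qquad s'=f(s,a)+\xi,$$
with independent $\zeta\sim\lambda$ and $\xi\sim\nu$, where $\|m\|_L\le L_\pi$ and the *drift* $f$ satisfies $\|f\|_L\le L_p$ and $|f|\le R$.

Such a policy and configuration are $L_\pi$-LC and $L_p$-LC in Wasserstein distance. If $\nu$ has compact support, the process stays in a compact set after the first step. Some bound on the drift is needed for noise to matter. Indeed, for $f(s,a)=L_ps$, a displacement of the state is multiplied by $L_p$ at each step under any noise.

**Definition 3.2 (Singularity Index).** For $\delta>0$, let
$$\Theta_\nu(\delta)=\sup\{\|N_\nu h\|_L:\ \|h\|_L\le1,\ \operatorname{osc}(h)\le\delta\}.$$
This is a nondecreasing function with values in $[0,1]$. The *singularity index* of $\nu$ is $\theta_\nu=\lim_{\delta\downarrow0}\Theta_\nu(\delta)$.

Thus, $\theta_\nu$ is the fraction of the slope of a very small function that can survive averaging over the noise. Dilating the noise only rescales $\delta$, so the index does not depend on the amplitude. By homogeneity,
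$$\|N_\nu h\|_L\le\Theta_\nu(\delta)\max\{\|h\|_L,\ \operatorname{osc}(h)/\delta\}\qquad\forall h\in\mathrm{BL}. \tag{3}$$

**Proposition 3.3.** *For every probability measure $\nu$ on $\mathbb R^d$, it holds that*
$$\theta_\nu=\max_{|e|=1}\int\operatorname{dist}\big(e,T_\nu(x)\big)\,\nu(dx),\qquad c_d\,\nu^s(\mathbb R^d)\le\theta_\nu\le\nu^s(\mathbb R^d),$$
*where $c_d=\dfrac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d+1)/2)}$. In particular, $\theta_\nu=0$ if and only if $\nu$ has a density.*

*Proof.* Split a unit vector $e$ into its components along $T_\nu(x)$ and orthogonal to it. By (T1), every null sequence satisfies $\limsup_j\int\partial_eh_j\,d\nu\le\int\operatorname{dist}(e,T_\nu)\,d\nu$. By (T2), some null sequence attains this value. Lemma B.1 then gives the formula.

By (T3), the integrand vanishes a.e. on the absolutely continuous part, which gives the upper bound. For $\nu^s$-a.e. $x$ there is a unit vector $n(x)\perp T_\nu(x)$, and $\operatorname{dist}(e,T_\nu(x))\ge|\langle e,n(x)\rangle|$. The mean of the right-hand side over a uniform unit vector $e$ is $c_d$, which gives the lower bound. ∎

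Some values of the index are listed below.

| Noise law on $\mathbb R^d$ | $\theta_\nu$ |
|---|---|
| Any density | $0$ |
| Uniform on a sphere | $c_d$, with $c_2=2/\pi$, $c_3=1/2$, $c_d\sim\sqrt{2/(\pi d)}$ |
| Uniform on the surface of a cube | $1/\sqrt d$ |
| A density on one uniformly chosen coordinate axis | $\sqrt{1-1/d}$ |
| A density with probability $\varepsilon$, no noise otherwise | $1-\varepsilon$ |
| Discrete, or confined to a hyperplane | $1$ |
| Any law, for $d=1$ | $\nu^s(\mathbb R)$ |

By Proposition 3.3, the sphere has the smallest index among all singular laws.

The profile $\Theta_\nu$ can often be bounded explicitly. If $|\nu(E+u)-\nu(E)|\le L_{\mathrm{TV}}|u|$ for all $u$ and all Borel $E$, then $\Theta_\nu(\delta)\le L_{\mathrm{TV}}\delta$. On a sphere of radius $\varrho$ with outer normal $n$, integration by parts gives
$$\int\partial_eh\,d\nu=\int\langle e,n\rangle\Big(\partial_nh+\frac{d-1}{\varrho}h\Big)d\nu,\qquad\text{so that}\qquad\Theta_\nu(\delta)\le c_d\Big(1+\frac{(d-1)\delta}{2\varrho}\Big).$$

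**Lipschitz Semi-norms of the Value Functions.** The quantity that replaces the left-hand side of (1) is
$$\kappa=\gamma\,\theta_\nu L_p\,(1+\theta_\lambda L_\pi).$$
Let $\beta_\delta=1+\Theta_\lambda(\delta)L_\pi$ and $\kappa_\delta=\gamma\,\Theta_\nu(\delta)L_p\beta_\delta$, so that $\kappa_\delta\downarrow\kappa$ as $\delta\downarrow0$. Whenever $\kappa<1$, we fix any $\delta$ with $\kappa_\delta<1$ and set
$$q=\max\Big\{\frac{L_p}{1-\kappa_\delta},\ \frac{2R}{(1-\gamma)\delta}\Big\},\qquad M=1+\gamma\beta_\delta q,\qquad M_0=1+\Theta_\nu(\delta)\,\gamma\beta_\delta q. \tag{4}$$

**Lemma 3.4.** *Let $\kappa<1$, $(\pi,p)\in\mathcal K_R$, and $g\in\mathrm{BL}$ with $\|g\|_L\le1$. Then $v=\sum_{t\ge0}\gamma^tp_\pi^tg$ satisfies*
$$\|v\|_L\le M,\qquad\|N_\nu v\|_L\le M_0,\qquad\|pv\|_L\le q.$$

*Proof.* Starting from $w_0=0$, define
$$v_j=g+w_j,\qquad Q_j=pv_j=(N_\nu v_j)\circ f,\qquad w_{j+1}=\gamma\,\pi Q_j.$$
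Since $N_\nu g$ is 1-LC and $|f|\le R$, we have $\operatorname{osc}(Q_j)\le2R+\operatorname{osc}(w_j)$. Also, $\operatorname{osc}(w_{j+1})\le\gamma\operatorname{osc}(Q_j)$. Hence, for all $j$,
$$\operatorname{osc}(Q_j)\le\frac{2R}{1-\gamma}\le\delta q,\qquad\operatorname{osc}(w_j)\le\gamma\delta q.$$
We show by induction that $\|w_j\|_L\le\gamma\beta_\delta q$. If this holds for $j$, then (3) gives $\|N_\nu v_j\|_L\le M_0$, and so
$$\|Q_j\|_L\le L_pM_0=L_p+\kappa_\delta q\le q.$$
Now $\pi Q_j(s)=\big(N_\lambda Q_j(s,\cdot)\big)(m(s))$. This expression is $q$-LC in the first occurrence of $s$. By (3) applied to $\lambda$, it is $\Theta_\lambda(\delta)qL_\pi$-LC in the second. Thus $\|w_{j+1}\|_L\le\gamma\beta_\delta q$. The three bounds therefore hold for every $v_j$, and they pass to the uniform limit $v$. ∎

## 4 Bound on the $\gamma$-discounted Stationary Distribution

We first give the bounds that hold when $\kappa<1$ (Sections 4.1 and 4.2). We then show that this range is exact (Section 4.3) and relate it to earlier work (Section 4.4).

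### 4.1 Coupled Bound

The first bound treats the policy and the configuration together.

**Theorem 4.1.** *Let $(\pi',p')\in\mathcal K_R$ and let $(\pi,p)$ be any policy-configuration pair. If $\kappa<1$, it holds that*
$$\mathcal W(\mu_{\pi',p'},\mu_{\pi,p})\le\gamma M\,D.$$

*Proof.* Let $g\in\mathrm{BL}$ be 1-LC and let $v=\sum_t\gamma^t(p'_{\pi'})^tg$. By (2), $|\mu_{\pi',p'}g-\mu_{\pi,p}g|\le\gamma\|v\|_LD$. Lemma 3.4 gives $\|v\|_L\le M$. ∎

As in Metelli (2024), only the new pair has to be regular. In particular, the current pair may be noise-free.

### 4.2 Decoupled Bound

The same argument separates the contribution of the agent from that of the configurator.

**Corollary 4.2.** *Under the hypotheses of Theorem 4.1, it holds that*
$$\mathcal W(\mu_{\pi',p'},\mu_{\pi,p})\le\gamma M\,D_p+\gamma q\,D_\pi.$$
*If $p$ also has additive noise $\nu$, then $M$ can be replaced by $M_0$.*

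*Proof.* In (2), write $(p'_{\pi'}-p_\pi)v=\pi(p'-p)v+(\pi'-\pi)p'v$, and use $\|v\|_L\le M$ and $\|p'v\|_L\le q$. If $p$ and $p'$ have noise $\nu$ and drifts $f$ and $f'$, then $|(p'-p)v|\le\|N_\nu v\|_L\,|f'-f|$. Moreover, $|f'-f|$ is the Wasserstein distance between the two transition laws. ∎

### 4.3 Tightness

For the converse, we use the most restricted comparison: the policy and both noise laws stay fixed, and only the drift changes. For $(\pi,p')\in\mathcal K_R$, let $C(\pi,p')\in[0,\infty]$ be the smallest constant such that
$$\mathcal W(\mu_{\pi,p'},\mu_{\pi,p})\le C(\pi,p')\,D_p$$
for every $\mu_0$ and every $p$ with $(\pi,p)\in\mathcal K_R$. It is infinite if no finite constant works. Let $C_R$ be its supremum over $\mathcal K_R$. Since $D\le D_p$ here, lower bounds on $C_R$ apply to the coupled bound as well.

**Theorem 4.3 (Exact Threshold).** *For all noise laws $\nu$ and $\lambda$ and every $R>0$, the following statements hold.*

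1. *If $\kappa<1$, then $\dfrac{\gamma}{1-\kappa}\le C_R<\infty$. Moreover,*
$$\lim_{R\downarrow0}C_R=\frac{\gamma}{1-\gamma\,\theta_\nu L_p(1+\theta_\lambda L_\pi)}.$$
2. *If $\kappa\ge1$, then $C_R=\infty$.*
3. *If $\kappa>1$, then a single pair $(\pi,p')\in\mathcal K_R$ has $C(\pi,p')=\infty$. For this pair, some bounded Lipschitz reward depending only on the state has a value function that is not Lipschitz.*

The proof is in Appendix A, and we outline the idea here. By the definition of the index, a small ripple in the drift can multiply an expected displacement by almost $\theta_\nu L_p$. It does so only for displacements much smaller than the ripple. We therefore need a chain of ripples at widely separated scales, all within one stationary drift of small range. The relevant part of $\nu$ is singular with respect to almost all of its translates along a line. This leaves room to put each ripple on its own translate and to steer the process from one to the next.

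The theorem reveals an asymmetry between the two actors. The configurator can remove the restriction on the Lipschitz constants altogether, and does so exactly when its noise has a density. The agent cannot: no exploration noise relaxes the condition beyond $\gamma\theta_\nu L_p<1$. In both cases, the amplitude of the noise affects the constant but not the threshold. By rescaling, the limit $R\downarrow0$ is also the limit of large noise at fixed $R$.

### 4.4 Comparison with Existing Bounds

Setting $\delta=\infty$ and $\Theta_\nu=\Theta_\lambda=1$ in (4) recovers the constants of Metelli (2024, Section 4), whose results hold on general metric spaces. Within the additive noise class, our range is larger whenever $\theta_\nu<1$, or $\theta_\lambda<1$ and $L_\pi>0$. Conditions of type (1) also underlie Hinderer (2005), Rachelson and Lagoudakis (2010), Pirotta et al. (2015), and Asadi et al. (2018). They remain in use, for example in Dann et al. (2026, Proposition 16).

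The closest work beyond (1) is Maran et al. (2023). They show with a deterministic example that linear bounds can fail, and they prove Hölder bounds instead. They also obtain stronger guarantees for changes of *policy* by injecting action noise whose translates are Lipschitz in total variation. Such noise has a density and index zero. Theorem 4.3 shows that it does not suffice for changes of *configuration*. Harder and Peitz (2024) also study Hölder continuity of value functions and their smoothing by noise. Wang and Blanchet (2026) restore Lipschitz continuity by another route, passing to a Wasserstein-robust objective. We are not aware of an earlier necessary and sufficient condition for a general noise law.

Two of our ingredients are classical. The use of (3) in Lemma 3.4 is a two-norm argument in the manner of Doeblin and Fortet (1937), related to the asymptotic strong Feller estimates of Hairer and Mattingly (2006). The duality between null sequences and normal directions is due to Bouchitté et al. (2005, 2010), and Proposition 3.3 is a short consequence of it and of (T3). Our contribution is to show that this geometric quantity is the exact threshold for the controlled process.

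## 5 Bound on the Performance Improvement

We now turn to the expected return. The relative advantage function and its expectation are
$$A^{\pi',p'}_{\pi,p}=\pi'p'U_{\pi,p}-V_{\pi,p},\qquad\mathbb A^{\pi',p'}_{\pi,p}=\mu_{\pi,p}A^{\pi',p'}_{\pi,p}.$$
The performance difference lemma of Kakade and Langford (2002), in the form given for Conf-MDPs by Metelli et al. (2018, Theorem 3.1), reads
$$(1-\gamma)(J_{\pi',p'}-J_{\pi,p})=\mathbb A^{\pi',p'}_{\pi,p}+(\mu_{\pi',p'}-\mu_{\pi,p})A^{\pi',p'}_{\pi,p}. \tag{5}$$

### 5.1 Coupled Bound

The first part of the next result follows the derivation of Metelli (2024, Section 6.1), with Theorem 4.1 as input. The second part shows that its range cannot be enlarged.

**Theorem 5.1 (Coupled Bound).** *If $\kappa<1$, then for every bounded Lipschitz reward, every $\mu_0$, and all $(\pi,p),(\pi',p')\in\mathcal K_R$, the function $A^{\pi',p'}_{\pi,p}$ is Lipschitz and*
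$$J_{\pi',p'}-J_{\pi,p}\ge\frac{\mathbb A^{\pi',p'}_{\pi,p}}{1-\gamma}-\frac{\gamma M}{1-\gamma}\,\big\|A^{\pi',p'}_{\pi,p}\big\|_L\,D. \tag{6}$$
*If $\kappa\ge1$, then for every finite $M>0$, inequality (6) fails for some such instance with $\pi'=\pi$ and $\|A^{\pi',p'}_{\pi,p}\|_L\le1$.*

*Proof.* Let $\kappa<1$, let $r$ be $L_r$-LC, and put $B=(1+L_\pi)(1+L_p)$. Using the same noise at two states shows that $\|\pi pF\|_L\le B\|F\|_L$ for every bounded $F(s,a,s')$ and every pair in $\mathcal K_R$. Lemma 3.4 then gives $\|V_{\pi,p}\|_L\le MBL_r$. Since $A^{\pi',p'}_{\pi,p}=(\pi'p'-\pi p)U_{\pi,p}$, we obtain
$$\|U_{\pi,p}\|_L\le L_U:=L_r(1+\gamma MB),\qquad\big\|A^{\pi',p'}_{\pi,p}\big\|_L\le2BL_U. \tag{7}$$
Inequality (6) follows from (5) and Theorem 4.1. The case $\kappa\ge1$ is proved in Appendix A. ∎

### 5.2 Decoupled Bound

Replacing the semi-norm of the advantage by its bound (7) gives explicit penalties for the two actors.

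**Corollary 5.2 (Decoupled Bound).** *Let $\kappa<1$, let $r$ be bounded and $L_r$-LC, and let $(\pi,p),(\pi',p')\in\mathcal K_R$. With $B$ and $L_U$ as above, it holds that*
$$J_{\pi',p'}-J_{\pi,p}\ge\frac{\mathbb A^{\pi',p}_{\pi,p}+\mathbb A^{\pi,p'}_{\pi,p}}{1-\gamma}-\frac{2L_U}{1-\gamma}\Big(\gamma BM\,D_p+(\gamma Bq+1+L_p)\,D_\pi\Big).$$

*Proof.* Expanding the definitions gives
$$\mathbb A^{\pi',p'}_{\pi,p}-\mathbb A^{\pi',p}_{\pi,p}-\mathbb A^{\pi,p'}_{\pi,p}=\mu_{\pi,p}(\pi'-\pi)(p'-p)U_{\pi,p}.$$
Both $pU_{\pi,p}$ and $p'U_{\pi,p}$ are $(1+L_p)L_U$-LC, so this is at least $-2(1+L_p)L_UD_\pi$. The last term of (5) is bounded using (7) and Corollary 4.2. ∎

We do not claim a converse for Corollary 5.2. The rewards that refute (6) may have a large Lipschitz constant, which does not enter (6) but does enter $L_U$.

## 6 Conclusions

We have determined how additive noise changes the range of the Wasserstein bounds for Lipschitz Conf-MDPs. The bound on the $\gamma$-discounted stationary distributions and the coupled performance improvement bound hold uniformly over bounded Lipschitz drifts exactly when $\gamma\theta_\nu L_p(1+\theta_\lambda L_\pi)<1$. This is a worst-case statement, and a particular drift may behave well beyond the threshold. At $\kappa=1$ we have shown that no uniform constant exists, but we leave open whether some single pair always has an infinite constant. Noise laws that depend on the state are another natural direction.

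## A Proofs Omitted in the Main Paper

All the negative results come from one construction. Fix $\tau\in(0,1)$ and set
$$\vartheta=\tau\theta_\nu,\qquad\hat\vartheta=\tau\theta_\lambda,\qquad\Lambda=L_p(1+\hat\vartheta L_\pi),\qquad\bar\kappa=\gamma\vartheta\Lambda.$$
Lemma B.2 applied to $\nu$ provides a unit vector $e\in\mathcal S$, a compact set $K$, and a number $\varepsilon_0>0$. Applied to $\lambda$, it provides a unit vector $\hat e\in\mathcal A$.

Let $\mathcal F$ be the set of pairs of bounded $C^1$ functions $\phi:\mathcal S\times\mathcal A\to\mathbb R$ and $\omega:\mathcal S\to\mathbb R$ that vanish for all $s$ in some neighborhood of $K$ and satisfy
$$|\phi|\le R,\qquad|\nabla_s\phi|\le L_p,\qquad|\nabla_a\phi|\le L_p,\qquad|\nabla\omega|\le L_\pi.$$
The choices $f'=\phi\,e$ and $m=\omega\,\hat e$ define a pair $(\pi,p')\in\mathcal K_R$, whose constant we denote by $C(\phi,\omega)$.

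**Lemma A.1.** *Let $(\phi_0,\omega_0)\in\mathcal F$, $n\ge1$, and $\varepsilon>0$. There is $(\phi,\omega)\in\mathcal F$, within uniform distance $\varepsilon$ of $(\phi_0,\omega_0)$, such that*
$$C(\phi,\omega)\ge\frac{\gamma\sum_{t=0}^n\bar\kappa^t}{1+\gamma(1+L_\pi)\|\phi_0\|_L}-\varepsilon.$$

*Proof.* Let $0<2\eta<\min\{1,L_p,R\}$. The constants implicit in $O(\cdot)$ depend only on $n,\gamma,L_p,L_\pi$.

**Step 1: adjusting the given drift.** By Lemmas B.2(a) and B.3, the set
$$E=\{z\in[-R,R]:\nu(K-ze)\ge\eta\}$$
is compact and Lebesgue-null. Choose a smooth $b\ge0$ with $\int_{\mathbb R}b\le\eta$ and $b\ge1/\eta$ on an open set $I\supset E$. Let $\psi$ be the inverse of $z\mapsto z+\int_0^zb$. Then
$$\psi(0)=0,\qquad0<\psi'\le1,\qquad|\psi(t)-t|\le\eta,\qquad\psi'(t)\le\eta\ \text{ if }\psi(t)\in I. \tag{8}$$
Put $\phi_1=\psi\circ\phi_0$, so that $(\phi_1,\omega_0)\in\mathcal F$. By Lemma B.3, there is an open set $\Omega\supset K$, on which $\phi_1$ and $\omega_0$ vanish, such that
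$$\nu(\Omega-ze)<\eta\qquad\forall z\in[-R,R]\setminus I. \tag{9}$$

**Step 2: choosing the route, forward in time.** Pick $x_0\in\Omega\setminus K$ and let $F_0=\{x_0\}$. We construct:

- real numbers $z_1,\dots,z_{n+1}$;
- compact sets $F_k=z_ke+K_k$ for $1\le k\le n$, with $K_k\subset K$ and $\nu(K\setminus K_k)<\varepsilon_0$;
- cutoffs $\chi_0,\dots,\chi_n\in C_c^\infty(\Omega\setminus K)$ with values in $[0,1]$, disjoint supports, and $\chi_k=1$ near $F_k$.

They will satisfy
$$|z_{k+1}|\,(1+\|\chi_k\|_L)\le\eta\quad(0\le k\le n),\qquad\nu(F_j-z_ke)=0\quad(j,k\ge1,\ j\ne k). \tag{10}$$

Start with any admissible $\chi_0$, and suppose that everything with index below $k$ has been chosen. The supports of the earlier cutoffs are compact and disjoint from $K$. Hence, for all small $z_k$, the set $z_ke+K$ lies in $\Omega$ and avoids those supports, and $|z_k|(1+\|\chi_{k-1}\|_L)\le\eta$. By Lemma B.2(a), almost every such $z_k$ also satisfies
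$$\nu(K-z_ke)=0,\qquad\nu\big(K\pm(z_k-z_j)e\big)=0\quad(1\le j<k).$$
Fix one such value. If $k\le n$, inner regularity gives a compact $K_k\subset K\setminus(K-z_ke)$ with $\nu(K\setminus K_k)<\varepsilon_0$. Then $F_k$ is disjoint from $K$ and from the earlier supports, so $\chi_k$ exists.

By (10) and Lemma B.3, there are $\delta_*\in(0,\eta]$ and open sets $\Omega_j\supset F_j$, for $1\le j\le n$, such that $\chi_j=1$ on $\Omega_j$ and
$$\nu(\Omega_j-ze)<\eta\qquad\text{whenever }|z-z_k|\le\delta_*\text{ for some }k\ne j. \tag{11}$$

**Step 3: choosing the ripples, backward in time.** For a 1-LC function $h_k\in C_c^\infty(\Omega_k)$, write $H_k(z)=N_\nu h_k(ze)$. Its derivative is continuous, and
$$H_k'(z)=\int\partial_eh_k(ze+y)\,\nu(dy),\qquad|H_k'(z)|\le\nu(\Omega_k-ze). \tag{12}$$
Set $H_{n+1}=0$. For $k=n,\dots,1$, make the following choices in order.

(i) Choose $\delta_k\in(0,\delta_*]$ with $\delta_k\|\chi_k\|_L\le\eta$ and
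$$|H_{k+1}'(z)-H_{k+1}'(z_{k+1})|\le\eta\qquad\text{for }|z-z_{k+1}|\le\delta_k.$$

(ii) By Lemma B.2(b) for $\lambda$, choose a 1-LC function $u_k\in C_c^\infty(\mathcal A)$ with $L_p\|u_k\|_\infty\le\delta_k/2$ and $\int\partial_{\hat e}u_k\,d\lambda=\hat\vartheta$.

(iii) By Lemma B.2(b) for $\nu$, applied to $K_k\subset\Omega_k-z_ke$ and followed by a translation, choose a 1-LC function $h_k\in C_c^\infty(\Omega_k)$ with $H_k'(z_k)=\vartheta$. Take $\|h_k\|_\infty\le\min\{\eta,\delta_k/(2L_p)\}$, and so small that
$$\Big|\int\partial_{\hat e}u_k(t\hat e+\zeta)\,\lambda(d\zeta)-\hat\vartheta\Big|\le\eta\qquad\text{for }|t|\le L_\pi\|h_k\|_\infty. \tag{13}$$

Now define
$$\phi(s,a)=\phi_1(s,a)+\sum_{k=0}^nz_{k+1}\chi_k(s)+L_p\sum_{k=1}^n\big(h_k(s)+\chi_k(s)u_k(a)\big),\qquad\omega=\omega_0+L_\pi\sum_{k=1}^nh_k.$$
There are three kinds of states.

- **(I)** If $s\in\Omega_k$, then $\phi=z_{k+1}+L_p(h_k(s)+u_k(a))$ and $\omega=L_\pi h_k$. In particular, $|\phi-z_{k+1}|\le\delta_k$.
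- **(II)** If $s\in\Omega\setminus\bigcup_k\Omega_k$, then $\nabla\omega=0$, $|\nabla_s\phi|\le2\eta$, and $|\nabla_a\phi|\le L_p$.
- **(III)** If $s\notin\Omega$, then $(\phi,\omega)=(\phi_1,\omega_0)$ near $s$.

Moreover, $|\phi|\le2\eta$ for $s\in\Omega$, and all the added terms vanish near $K$. Thus $(\phi,\omega)\in\mathcal F$, at uniform distance $O(\eta)$ from $(\phi_0,\omega_0)$. Let $(\pi,p')$ be the corresponding pair.

**Step 4: a steep value function with a moderate reward.** Let $\alpha_{n+1}=0$ and $\alpha_k=\gamma\Lambda(1+\vartheta\alpha_{k+1})$. Then $\alpha_k=O(1)$ and $1+\vartheta\alpha_1=\sum_{t=0}^n\bar\kappa^t$. Take $\ell=\ell_\rho$ from Section 2.1, with $\rho$ so large that $|\partial_eN_\nu\ell(ze)-1|\le\eta$ for $|z|\le R$. Define
$$v=\ell+\sum_{k=1}^n\alpha_kh_k,\qquad G(z)=N_\nu v(ze),\qquad g=v-\gamma p'_\pi v.$$
We have $G'=O(1)$ everywhere. Combining (12) with (11), (i), and (iii) for the first two lines below, and with (9) for the third, we get
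$$G'(z_1)=1+\vartheta\alpha_1+O(\eta), \tag{14}$$
$$G'(z)=1+\vartheta\alpha_{k+1}+O(\eta)\qquad\text{if }|z-z_{k+1}|\le\delta_k,\ 1\le k\le n, \tag{15}$$
$$G'(z)=1+O(\eta)\qquad\text{if }z\in[-R,R]\setminus I. \tag{16}$$
Since $p'_\pi v(s)=\int G\big(\phi(s,\omega(s)\hat e+\zeta)\big)\lambda(d\zeta)$, and all first derivatives are bounded and continuous,
$$\nabla(p'_\pi v)(s)=\int G'(\phi)\Big(\nabla_s\phi+\langle\nabla_a\phi,\hat e\rangle\nabla\omega(s)\Big)\lambda(d\zeta),$$
where $\phi$ and its derivatives are evaluated at $(s,\omega(s)\hat e+\zeta)$. We examine the three cases.

In case (I), the term in parentheses is $L_p(1+L_\pi\partial_{\hat e}u_k)\nabla h_k(s)$. By (15) and (13),
$$\gamma\nabla(p'_\pi v)=\gamma\Lambda(1+\vartheta\alpha_{k+1})\nabla h_k+O(\eta)=\alpha_k\nabla h_k+O(\eta).$$
This cancels the ripple in $\nabla v=\nabla\ell+\alpha_k\nabla h_k$, so $\nabla g=\nabla\ell+O(\eta)$.

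In case (II), $\nabla v=\nabla\ell$ and $\nabla(p'_\pi v)=O(\eta)$.

In case (III), $\nabla v=\nabla\ell$ and the integrand equals
$$G'(\psi(\phi_0))\,\psi'(\phi_0)\,\big(\nabla_s\phi_0+\langle\nabla_a\phi_0,\hat e\rangle\nabla\omega_0\big).$$
The product of the first two factors is at most $1+O(\eta)$ in absolute value. This follows from (16) if $\psi(\phi_0)\notin I$, and from (8) otherwise.

Altogether, $g$ is bounded and
$$\|g\|_L\le1+\gamma(1+L_\pi)\|\phi_0\|_L+O(\eta). \tag{17}$$

**Step 5: the second configuration.** Let $\chi\in C_c^\infty(\mathcal S)$ take values in $[0,1]$, with $\chi(x_0)=1$ and support in the interior of $\{\chi_0=1\}$. On that set, $\phi\equiv z_1$. Let $p$ have drift $f=(\phi+t\chi)e$. For small $t>0$, we have $(\pi,p)\in\mathcal K_R$.

Take $\mu_0$ to be the Dirac mass at $x_0$. Then $D_p=t\,\mu_{\pi,p}\chi\ge t(1-\gamma)>0$. By (2), as $t\downarrow0$,
$$\mu_{\pi,p}\,g-\mu_{\pi,p'}\,g=\gamma\int\big(G(z_1+t\chi(s))-G(z_1)\big)\,\mu_{\pi,p}(ds)=\gamma\big(G'(z_1)+o(1)\big)D_p. \tag{18}$$
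Therefore $C(\phi,\omega)\,\|g\|_L\ge\gamma G'(z_1)$. The claim follows from (14) and (17) for $\eta$ small enough. ∎

**Proof of Theorem 4.3.** Apply Lemma A.1 with $(\phi_0,\omega_0)=(0,0)$. Letting $\varepsilon\downarrow0$, then $\tau\uparrow1$, and then $n\to\infty$, we obtain
$$C_R\ge\gamma\sum_{t\ge0}\kappa^t.$$
This proves statement 2 and the lower bound in statement 1.

If $\kappa_\delta<1$, Corollary 4.2 gives $C_R\le\gamma M_0<\infty$. For $R\le(1-\gamma)\delta L_p/2$, the maximum in (4) is attained by its first term, and $M_0=1/(1-\kappa_\delta)$. Letting $R\downarrow0$ and then $\delta\downarrow0$ completes statement 1.

For statement 3, choose $\tau$ so that $\bar\kappa\ge1$. The uniform closure $\overline{\mathcal F}$ of $\mathcal F$ is a nonempty complete metric space, and its elements define pairs in $\mathcal K_R$. For an integer $j\ge1$, a pair satisfies $C(\pi,p')>j$ exactly when
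$$|\mu_{\pi,p'}g-\mu_{\pi,p}g|>jD_p$$
for some $\mu_0$, some admissible $p$, and some 1-LC $g\in\mathrm{BL}$. Hence the set $\{C>j\}$ is open in $\overline{\mathcal F}$, by Lemma B.4. It is dense by Lemma A.1, since $\sum_t\bar\kappa^t=\infty$. Baire's theorem gives a pair $(\pi,p')$ with $C(\pi,p')=\infty$.

Suppose that, for this pair, $v_g=\sum_t\gamma^t(p'_\pi)^tg$ were Lipschitz for every $g\in\mathrm{BL}$. Then $\mathrm{Id}-\gamma p'_\pi$ would be a bounded bijection of $\mathrm{BL}$, and so would have a bounded inverse. Let $g\in\mathrm{BL}$ be 1-LC. Up to an additive constant, $p'_\pi g$ has norm at most $2R+L_p(1+L_\pi)$ in $\mathrm{BL}$. Since $v_g=g+\gamma v_{p'_\pi g}$, the semi-norm $\|v_g\|_L$ would be bounded uniformly in such $g$. By (2), $C(\pi,p')$ would then be finite, a contradiction. ∎

**Proof of Theorem 5.1 for $\kappa\ge1$.** Fix $M<\infty$. Run the proof of Lemma A.1 with $(\phi_0,\omega_0)=(0,0)$, choosing $n$ and $\tau$ so that $\sum_{t=0}^n\bar\kappa^t>M$. Take $\eta$ and the perturbation size $t$ of Step 5 small, and normalize $g$. By (18), we obtain a 1-LC function $g\in\mathrm{BL}$ with
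$$\mu_{\pi,p}\,g-\mu_{\pi,p'}\,g>\gamma M\,D_p. \tag{19}$$
Here $f-f'=t\chi e$ and $|\phi|\le2\eta<R$. Replace $t\chi$ by $\Delta=t\chi+t'$ for a small constant $t'>0$. The pair $(\pi,p)$ stays in $\mathcal K_R$, and (19) persists by Lemma B.4.

The function $\Phi(z)=N_\nu\ell_1(ze)$ is Lipschitz and strictly increasing, and $\Delta\ge t'$. Hence the reward
$$r(s,a,s')=g(s)\,\frac{\ell_1\big(s'-f(s,a)\big)-\Phi(0)}{\Phi(-\Delta(s))-\Phi(0)}$$
is bounded and Lipschitz. Under $p$, we have $s'-f(s,a)=\xi$, so $pr=0$ and $V_{\pi,p}=0$. Under $p'$, we have $s'-f(s,a)=\xi-\Delta(s)e$, so $p'r(s,a)=g(s)$. Thus $A^{\pi,p'}_{\pi,p}=g$. By (5), (19), and $D\le D_p$,
$$(1-\gamma)(J_{\pi,p'}-J_{\pi,p})-\mathbb A^{\pi,p'}_{\pi,p}<-\gamma M\,D_p\le-\gamma M\,\big\|A^{\pi,p'}_{\pi,p}\big\|_L\,D.$$
Hence (6) fails. ∎

## B Technical Lemmas

This appendix collects the auxiliary facts used above. Throughout, $\nu$ is an arbitrary probability measure on a Euclidean space.

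**Lemma B.1.** *Every unit vector $e$ and every null sequence satisfy $\limsup_j\int\partial_eh_j\,d\nu\le\theta_\nu$. For some unit vector and some null sequence, $\int\partial_eh_j\,d\nu\to\theta_\nu$.*

*Proof.* For every $\delta>0$ and all large $j$, we have $\int\partial_eh_j\,d\nu\le\|N_\nu h_j\|_L\le\Theta_\nu(\delta)$. This gives the first claim.

For the second, choose 1-LC functions $g_j$ with $\|g_j\|_\infty\le1/j$ and $\|N_\nu g_j\|_L>\theta_\nu-1/j$. By mollifying, multiplying by wide cutoffs, and renormalizing, each $g_j$ is a pointwise limit of 1-LC functions in $C_c^\infty$ bounded by $1/j$. The semi-norm $\|N_\nu\,\cdot\|_L$ is lower semicontinuous under such limits, so we may assume $g_j\in C_c^\infty$. There are then points $x_j$ and unit vectors $e_j$ with $\partial_{e_j}N_\nu g_j(x_j)>\theta_\nu-1/j$. Set $h_j=g_j(x_j+\cdot)$ and pass to a subsequence along which $e_j\to e$. ∎

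**Lemma B.2.** *Let $\tau\in(0,1)$. There are a unit vector $e$, a nonempty compact set $K$, and $\varepsilon_0>0$ with the following properties.*

*(a) $\nu(K-ze)=0$ for Lebesgue-almost every $z\in\mathbb R$.*

*(b) Let $K'\subset K$ be compact with $\nu(K\setminus K')<\varepsilon_0$, let $\Omega\supset K'$ be open, and let $\delta>0$. Then some $h\in C_c^\infty(\Omega)$ satisfies $\|h\|_L\le1$, $\|h\|_\infty\le\delta$, and $\int\partial_eh\,d\nu=\tau\theta_\nu$.*

*Proof.* If $\theta_\nu=0$, take $K=\{0\}$ and $h=0$, with any $e$ and $\varepsilon_0$. Property (a) holds because $\nu$ has at most countably many atoms.

Otherwise, let $\varepsilon_0=(1-\tau)\theta_\nu/3$, and take $e$ and $(h_j)$ from Lemma B.1. Let $\bar\nu$ be the law of $\xi+Xe$, where $\xi\sim\nu$ and $X$ is an independent standard Gaussian. By the Lebesgue decomposition, there is a Borel set $Y$ with $\bar\nu(Y)=0$ and $\nu|_{Y^c}\ll\bar\nu$.

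For $w\in C_c^\infty$, Gaussian integration by parts gives
$$\int w\,\partial_eh_j\,d\bar\nu=\mathbb E\big[X\,(wh_j)(\xi+Xe)\big]-\int h_j\,\partial_ew\,d\bar\nu\longrightarrow0.$$
Since $|\partial_eh_j|\le1$, the convergence of the left-hand side extends by density to all $w\in L^1(\bar\nu)$. Consequently,
$$\int_{Y^c}w\,\partial_eh_j\,d\nu\to0\qquad\text{for every bounded measurable }w. \tag{20}$$
Taking $w=1$ shows that $\nu(Y)\ge\theta_\nu>\varepsilon_0$. Choose a compact $K\subset Y$ with $\nu(Y\setminus K)<\varepsilon_0$. It is nonempty, and $0=\bar\nu(K)=\mathbb E[\nu(K-Xe)]$ gives (a).

For (b), let $\chi\in C_c^\infty(\Omega)$ take values in $[0,1]$ and equal $1$ on $K'$. Then $\|\chi h_j\|_\infty\to0$ and $\|\chi h_j\|_L\le1+o(1)$. By (20) with $w=1-\chi$,
$$\liminf_j\int\partial_e(\chi h_j)\,d\nu\ge\theta_\nu-\nu(Y\setminus K')\ge\theta_\nu-2\varepsilon_0>\tau\theta_\nu.$$
Multiply $\chi h_j$ by the factor that makes the integral equal to $\tau\theta_\nu$. These factors have upper limit below one, so for large $j$ the resulting function has the required properties. ∎

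**Lemma B.3.** *Let $e$ be a unit vector, and let $F\subset\mathbb R^d$ and $Z\subset\mathbb R$ be compact, with $\nu(F-ze)<\eta$ for all $z\in Z$. Then there is an open $\Omega\supset F$ such that $\nu(\Omega-ze)<\eta$ for all $z$ in a neighborhood of $Z$. In particular, $\{z:\nu(F-ze)\ge\eta\}$ is closed for every compact $F$.*

*Proof.* Let $F^\varrho$ be the open $\varrho$-neighborhood of $F$. By continuity of $\nu$ from above, each $z\in Z$ has a $\varrho>0$ with $\nu(F^{2\varrho}-ze)<\eta$. Then $\nu(F^\varrho-z'e)<\eta$ whenever $|z'-z|<\varrho$. Cover $Z$ by finitely many such intervals, and take $\Omega=F^\varrho$ for the smallest of their radii. The last claim is the case where $Z$ is a single point. ∎

**Lemma B.4.** *Fix $\mu_0$ and $g\in\mathrm{BL}$. Let $(\pi,p),(\pi,p')\in\mathcal K_R$ be defined by $(m,f)$ and $(m,f')$. Then $\mu_{\pi,p}g$, $\mu_{\pi,p'}g$, and $D_p$ are continuous in $(m,f,f')$ under uniform convergence.*

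*Proof.* Drive all processes with the same initial state and the same noise variables. By the common Lipschitz bounds and induction on $t$, each $(s_t,a_t)$ depends continuously on the functions defining the process. Along the trajectory of $(\pi,p)$,
$$\mu_{\pi,p}g=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E\,g(s_t),\qquad D_p=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E\,|f'-f|(s_t,a_t),$$
and $\mu_{\pi,p'}g$ has the analogous expression. The integrands are uniformly bounded and uniformly Lipschitz, so dominated convergence applies. ∎
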